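# Shared-Credit GRPO: The Episode Cost of a Recurrent Critical State

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a critical state recurs $K$ times per episode, a shared terminal advantage makes each occurrence's gradient $\Theta(K)$ times more expensive to estimate. In the simulation reported with Critical-State RL, however, the number of training episodes grows only like $\sqrt K$. We ask what shared credit costs over a whole training run, and which learning rate minimizes that cost. For tabular softmax policies, we derive a large-$K$ limit of group relative policy optimization (GRPO). Small rates give a closed-form $\sqrt K$ law that matches the simulation, but every rate schedule in the limit has a cost at least linear in $K$. With two actions per occurrence, we find the exact constants as $K\to\infty$ and then the target error $\delta\to0$. The best schedule needs $(1+o(1))K\log(1/\delta)/(2c_G^2)$ episodes, where $c_G$ is an explicit group-size constant. The best constant rate needs $x_\star=4.505\ldots$ times as many, where $x_\star-\log x_\star=3$. That rate first drives half of the occurrences to near-certainty on the wrong action, and the error then falls along an explicit universal curve.

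## 1 Introduction

The variance of a gradient estimate does not determine how long training takes. Chen et al. [1] modeled an episode as $K$ occurrences of a critical state, with only the number of correct actions observed. They showed that sharing this return raises the sample cost of a per-occurrence gradient by a factor $\Theta(K)$. Their simulation needed 240 episodes at $K=1$ and 1312 at $K=32$. The ratio is $5.5$, which is close to $\sqrt{32}$ and far from 32.

We ask which growth law governs training. The answer depends on a feedback that a fixed-policy calculation cannot capture. Each occurrence receives noise from the undecided actions of its siblings. When a sibling commits to an action, it stops producing noise, even if that action is wrong. Wrong commitments can therefore help the other occurrences learn.

We capture this feedback in a limit equation and solve it at small and large learning rates.

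**Contributions.**

- **A learning law for shared credit.** We derive the limit from the discrete update (Theorem 1). It explains the $\sqrt K$ growth (Corollary 1) and gives a lower bound linear in $K$ for every schedule (Proposition 1).
- **Exact costs with two actions.** We find an asymptotically optimal schedule (Theorem 2), the learning curve at large constant rates (Theorems 3 and 4), and the best constant rate (Theorem 5). Every asymptotically optimal constant rate passes through a collapse onto randomly chosen actions.

## 2 Related work

**Variance of shared credit.** Spooner et al. [3] studied variance reduction for factored policy gradients, and Chen et al. [1] computed the covariance penalty for independent occurrences. Pernot and Retault [4] separated the gradient contributions of critical and routine turns. We follow the policy through training, where this penalty changes by orders of magnitude.

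**Dynamics of softmax policy gradient.** Rad et al. [5] and Ghosh et al. [6] gave reduced models of GRPO training. For a single bandit, Mei et al. [7] proved eventual convergence at every constant learning rate. Baudry et al. [8] located the two-armed rate threshold for logarithmic regret.

The closest analysis is Lattimore's [9]. His two-armed diffusion is Eq. (8) below with a constant coefficient $\kappa$, and he observed that its regret becomes asymptotically optimal as $\kappa\downarrow1$. We take the exponential identities in Eq. (9), and the special role of $\kappa=1$, from [8, 9]. Here $\kappa$ is set by the other occurrences. At a large constant rate it moves from near zero to far above one, and determining its path is the main task.

**Genetic drift.** With two actions, the return is the OneMax function, for which square-root convergence laws are classical [10]. Sudholt and Witt [11] showed that the compact genetic algorithm attains its optimal order $K\log K$ with steps small enough to avoid wrong commitments. Lengler et al. [12] showed that intermediate steps are harmful. That algorithm updates probabilities. For logit updates we obtain leading constants, and the best constant rate requires wrong commitments.

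## 3 Training under shared credit

### 3.1 Model

Fix $m\ge2$ actions and a group size $G\ge2$. Occurrence $i\le K$ has its own logits $\theta_i\in\mathbb R^m$, initially zero, and samples independently from the softmax policy $\pi(\theta_i)$. One action is correct at each occurrence. The update treats actions symmetrically, so we call it action 1.

Each step samples $G$ episodes with returns $R^j=\sum_i\mathbf 1[a_i^j=1]$. On-policy GRPO [2] then applies

$$
\theta_i\leftarrow\theta_i+\frac{\eta}{G}\sum_{j=1}^G A^j\big(e_{a_i^j}-\pi(\theta_i)\big),\qquad A^j=\frac{R^j-\bar R}{\hat\sigma}. \tag{1}
$$

Here $\bar R$ and $\hat\sigma^2$ are the group mean and variance, with denominator $G$. We set $A=0$ when $\hat\sigma=0$. Write

$$
q=\pi_1,\qquad w=q(1-q),\qquad F=\operatorname{diag}\pi-\pi\pi^\top .
$$

The *error* is $K^{-1}\sum_i(1-q(\theta_i))$.

### 3.2 The limit equation

Let $c_G=\mathbb E\chi_{G-1}/\sqrt G$, where $\chi_{G-1}$ is a chi variable with $G-1$ degrees of freedom. For example, $c_{16}\approx0.952$. After $n$ episodes, define the scaled time and learning rate

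$$
s=\frac{c_G^2\,n}{K},\qquad \lambda=\frac{\eta\sqrt K}{c_G\,G}.
$$

A *schedule* is a positive continuous function $\lambda(s)$. As $K\to\infty$, the logits are distributed as the solution of

$$
d\theta=\lambda\,\frac{F(\theta)e_1}{\sqrt{\bar w(s)}}\,ds+\lambda\,\Sigma(\theta)\,dB,\qquad \bar w(s)=\mathbb E\,w(\theta_s),\qquad\theta_0=0. \tag{2}
$$

Here $B$ is Brownian motion and $\Sigma=(I-\pi\mathbf 1^\top)\operatorname{diag}\sqrt\pi$, so $\Sigma\Sigma^\top=F$. The error converges to $\mathcal E(s)=1-\mathbb E\,q(\theta_s)$ (Theorem 1).

## 4 The square-root regime

For small $\lambda$, the accuracy after $n$ episodes satisfies (Corollary 1)

$$
\Psi(q)=\Psi(1/m)+\frac{m}{2(m-1)}\cdot\frac{c_G\,\eta\,n}{G\sqrt K},\qquad \Psi(q)=\frac{2q-1}{\sqrt{q(1-q)}}. \tag{3}
$$

**Table 1.** Eq. (3) and the shared-return simulation of [1].

| $K$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
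| Episodes to accuracy 0.9, reported | 240 | 336 | 448 | 648 | 920 | 1312 |
| Eq. (3) | 224 | 317 | 448 | 634 | 896 | 1267 |
| Accuracy after 640 episodes, reported | .982 | .975 | .956 | .901 | .787 | .627 |
| Eq. (3) | .991 | .980 | .956 | .902 | .797 | .645 |

*Note.* The simulation has $m=5$ and $G=16$. Its learning rate is not reported, so we assume update (1) and fit the single value $\eta=1/2$. This gives $\lambda<0.19$ in every column.

**The square-root law has a linear floor.** Under every schedule, reaching accuracy $\alpha>1/m$ requires $s\ge2\,\mathrm{kl}(\alpha\|1/m)$, where $\mathrm{kl}$ is binary relative entropy (Proposition 1). For the target in Table 1, this is $n\ge2.52K$. It overtakes the fitted curve $224\sqrt K$ near $K=7900$.

## 5 Large and optimal learning rates

This section takes $m=2$.

### 5.1 Collapse and recovery

Let $\lambda$ be a large constant and put $L=\log\lambda^2$. Noise first makes almost every occurrence nearly deterministic, and half of them choose wrongly. The error stays near $1/2$ while $s=o(L)$. It then follows the curve (Theorem 3)

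$$
\mathcal E(tL)\longrightarrow\Big(\tfrac1{\sqrt2}-\sqrt t\Big)_+^2 . \tag{4}
$$

For a fixed target error, an excessive learning rate therefore costs only a logarithmic factor.

After $t=1/2$, a vanishing fraction of occurrences remains wrong. The error has the exponent (Theorem 4)

$$
\mathcal E(tL)=e^{-L\min\{1,\Lambda(t)\}+o(L)},\qquad \Lambda(t)=t-\tfrac12-\tfrac12\log(2t). \tag{5}
$$

We set $\Lambda(t)=0$ for $t\le1/2$.

### 5.2 The price of a constant rate

Let $s_{\rm sch}(\delta)$ be the infimum of times at which some schedule has $\mathcal E\le\delta$. Define $s_{\rm const}(\delta)$ in the same way for constant rates. As $\delta\to0$ (Theorems 2 and 5),

$$
\boxed{\;s_{\rm sch}(\delta)\sim\frac12\log\frac1\delta,\qquad s_{\rm const}(\delta)\sim\frac{x_\star}{2}\log\frac1\delta\;} \tag{6}
$$

where $x_\star=4.505\ldots$ is the root above one of $x-\log x=3$. Multiplying by $K/c_G^2$ converts these times to episodes.

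The first cost is attained by $\eta=c_GG/\sigma_R$, where $\sigma_R=\sqrt{K\bar w}$ is the limiting standard deviation of the return. This rate increases during training. In effect, it divides centered returns by their variance instead of their standard deviation. Attaining the second cost requires $\lambda=\delta^{-1/2+o(1)}$, which lies in the collapse regime.

## 6 Discussion

**What the simulation measures.** Eq. (3) comes from a limit with no noise term. Its $\sqrt K$ slowdown arises because normalization shrinks the useful step, and a larger $\eta$ removes it while $\lambda$ stays small. The covariance penalty of [1] becomes binding when $\lambda$ is of order one.

**Why collapse is the best constant-rate strategy.** A bounded $\lambda$ needs time at least of order $\delta^{-1/2}$ to reach error $\delta$ (Lemma 3(ii)). A rate large enough to finish in logarithmic time is far too large at the start. Repairing the resulting collapse is cheaper than avoiding it.

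## 7 Limitations

The policy is tabular, rewards are additive, and the update has no clipping, KL penalty, or momentum. Eqs. (4)–(6) are proved only for two actions, and their error terms may decay slowly. We take $K\to\infty$ first, with $\eta=O(K^{-1/2})$, so a fixed $\eta$ with $K\to\infty$ is not covered. Table 1 is a one-parameter fit to published numbers.

The lower bounds concern update (1). An unrestricted learner can identify all correct binary actions from $O(K/\log K)$ episodes [13].

## 8 Conclusion

Shared credit slows GRPO by a factor $\sqrt K$ at small scaled learning rates, and its cost after tuning is linear in $K$. With two actions, the best constant rate collapses the policy and then repairs it. An increasing schedule is asymptotically $4.505\ldots$ times faster, and no schedule improves on that factor.

---

**Appendix roadmap.** Appendix A fixes notation. Appendix B derives the limit, the lower bound, and the optimal schedule. Appendix C analyzes constant rates.

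## A Notation

The two-action analysis uses the following quantities.

| Symbol | Meaning |
|---|---|
| $z=\theta_1-\theta_2$ | logit gap in (2), so $q=1/(1+e^{-z})$ |
| $v=1/w=2+e^z+e^{-z}$ | inverse label variance |
| $\xi=e^z-e^{-z}+2z$ | coordinate with $d\xi=v\,dz$ and $\lvert\xi\rvert\le2e^{\lvert z\rvert}\le 2v$ |
| $u=2\int_0^s\lambda^2\,ds'$ | noise clock |
| $\kappa=1/(\lambda\sqrt{\bar w})$ | drift relative to noise |

We regard $\kappa$ and $\bar w$ as functions of either clock. Positive constants $c,C$ may change between lines. They may depend on parameters declared fixed, but never on $K$ or $L$.

We use two standard results.

- **Comparison [16, Ch. IX].** Two one-dimensional diffusions with the same Brownian motion, the same $\frac12$-Hölder diffusion coefficient, and ordered Lipschitz drifts preserve their initial order.
- **Nash's inequality [15].** On $\mathbb R^2$, $\|f\|_2^4\le C\|f\|_1^2\|\nabla f\|_2^2$.

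## B Core analysis

### B.1 From group updates to the limit equation

**Lemma 1 (Moments of one update).** Let $\sigma^2=\sum_l w(\theta_l)$ and $Z_i=\sum_jA^j(e_{a_i^j}-\pi(\theta_i))$. As $\sigma\to\infty$, uniformly in $K$, $i$, and the logits,

$$
\mathbb EZ_i=\frac{Gc_G}{\sigma}\big(F(\theta_i)e_1+o(1)\big),\qquad \mathbb EZ_iZ_i^\top=GF(\theta_i)+o(1).
$$

*Proof.* Let $P$ be the centering projection on $\mathbb R^G$ and put $H(x)=\sqrt G\,Px/\|Px\|$, with $H=0$ when $Px=0$. Then $A=H(X+r)$, where $r\in\{0,1\}^G$ records correctness at occurrence $i$ and $X$ sums the other occurrences. The central limit theorem gives $(X-\mathbb EX)/\sigma\Rightarrow N\sim\mathcal N(0,I)$. Hence $A-H(X)\to0$ and $\|H(X)\|^2\to G$ in probability. Since $H(X)$ is bounded and independent of the actions at $i$, the second formula follows.

For the first formula, we show that for each fixed $r$,

$$
\sigma\,\mathbb E[H(X+r)-H(X)]\to\mathbb E[H(N)N^\top]\,r=\frac{Gc_G}{G-1}Pr. \tag{7}
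$$

The equality follows from rotation invariance and taking a trace. Let $H_\varepsilon$ be $H$ times a smooth cutoff in $\|Px\|$ that vanishes near zero and equals one above $\varepsilon$. Taylor's theorem and Gaussian integration by parts give

$$
\sigma\,\mathbb E\big[H_\varepsilon((X+r)/\sigma)-H_\varepsilon(X/\sigma)\big]\to\mathbb E[H_\varepsilon(N)N^\top]r.
$$

To bound the contribution of $H-H_\varepsilon$, add $r$ one coordinate at a time. Each coordinate of $X$ is a sum of independent Bernoulli variables, so its mass function $f$ is unimodal with $\max f\le C/\sigma$. Thus $\sum_k|f(k)-f(k-1)|\le C/\sigma$. Given that this coordinate equals $k$, the remainder vanishes unless a second coordinate lies within $2\varepsilon\sigma+1$ of $k$. That event has probability $O(\varepsilon+1/\sigma)$. The remainder therefore contributes $O(\varepsilon+1/\sigma)$ to the left side of (7). Let $\sigma\to\infty$ and then $\varepsilon\to0$.

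Finally, apply (7) conditionally on the actions at $i$, and use $\mathbb E\sum_j(Pr)^j(e_{a_i^j}-\pi)=(G-1)Fe_1$. ∎

**Theorem 1 (Large-$K$ limit).** For any schedule on $[0,S]$, Eq. (2) has a unique solution. Under update (1) with $\eta=c_GG\lambda(s)/\sqrt K$, the error converges to $\mathcal E(s)$ in probability, uniformly on $[0,S]$.

*Proof.* First replace $\bar w$ by $\max\{\bar w,\varepsilon\}$. The coefficients are then bounded and Lipschitz in the state and its law, so the standard fixed-point argument [14] gives a unique solution. Its marginals are also the unique solution of the forward equation, since freezing $\bar w$ leaves a linear equation with smooth bounded coefficients.

Because $\|Fe_1\|_1=2w$, the expected drift norm is at most $2\lambda\sqrt{\bar w}\le\lambda$. Thus $\mathbb E\|\theta_s\|_1$ is bounded independently of $\varepsilon$. Markov's inequality then bounds $\bar w$ below independently of $\varepsilon$. For small $\varepsilon$ we have $\bar w\ge2\varepsilon$, so the truncation is inactive.

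Let $\mu^K$ be the empirical law of the discrete logits, stopped when $\mu^K(w)<\varepsilon$. One update advances $s$ by $h=c_G^2G/K$. For $f\in C_b^3$, Lemma 1 and Taylor's theorem show that the conditional mean increment of $\mu^K(f)$ is

$$
h\,\mu^K\!\left(\frac{\lambda\,\nabla f^\top Fe_1}{\sqrt{\mu^K(w)}}+\frac{\lambda^2}{2}\operatorname{tr}(F\nabla^2f)\right)+o(h).
$$

The increment itself equals

$$
\frac{\eta}{GK}\sum_jA^j\sum_i\nabla f(\theta_i)^\top(e_{a_i^j}-\pi(\theta_i))+O(\eta^2).
$$

Each inner sum has second moment $O(K)$, and $|A^j|\le\sqrt G$. The increment therefore has second moment $O(h^2)$, and the martingale part has total variance $O(h)$.

These bounds, with the bounded second moments of the stopped logits, give tightness. Every limit point solves the forward equation until stopping, so it agrees with the law of (2). Since $\bar w\ge2\varepsilon$, the stopping probability tends to zero. Take $f=1-q$. ∎

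**Corollary 1 (Square-root law).** Let $K\to\infty$ with a constant rate $\eta=o(K^{-1/2})$. The accuracy converges in probability to the solution of (3), uniformly for bounded $\tau=c_G\eta n/(G\sqrt K)$.

*Proof.* Repeat the preceding proof with clock $\tau$ and step $h=c_G\eta/\sqrt K$. The second-order term is $O(\eta^2)=o(h)$, so the limit is $\dot\theta=Fe_1/\sqrt w$. The wrong actions keep equal logits, which gives $\frac{d}{d\tau}\operatorname{logit}q=\frac m{m-1}\sqrt w$. The derivative of $\Psi$ with respect to $\operatorname{logit}q$ is $1/(2\sqrt w)$. ∎

### B.2 A lower bound for every schedule

**Proposition 1 (Information rate).** For every schedule, the relative entropy of (2) on $[0,s]$ with respect to its driftless version is at most $s/2$. Consequently,

$$
s\ge2\,\mathrm{kl}(1-\mathcal E(s)\,\|\,1/m).
$$

If $m=2$, then also $s\ge\frac12\mathrm{kl}(1-\mathcal E(s)\,\|\,\mathcal E(s))$.

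*Proof.* Hold the functions $\lambda$ and $\bar w$ fixed. The drift is $\lambda\Sigma$ applied to $\Sigma^\top e_1/\sqrt{\bar w}$. Girsanov's theorem bounds the relative entropy by

$$
\frac12\int_0^s\frac{\mathbb E[e_1^\top Fe_1]}{\bar w}\,ds'=\frac s2.
$$

Without drift, an action sampled from $\pi(\theta_s)$ is uniform by symmetry. Data processing gives the first bound.

For $m=2$, compare instead with the equation that has $e_2$ in place of $e_1$. Since $(e_1-e_2)^\top F(e_1-e_2)=4w$, the relative entropy is at most $2s$. Under that equation, action 1 is sampled with probability $\mathcal E(s)$. ∎

### B.3 A schedule that attains the bound

From now on $m=2$. In the noise clock, (2) becomes

$$
dz=\kappa w\,du+\sqrt{2w}\,dW,\qquad z_0=0, \tag{8}
$$

with generator $\mathcal Lf=w(f''+\kappa f')$. Direct calculation gives

$$
\mathcal Le^{z}=(1+\kappa)q^2,\qquad \mathcal Le^{-z}=(1-\kappa)(1-q)^2,\qquad \frac{d}{ds}\mathbb Ez=\frac2\kappa. \tag{9}
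$$

With $D=\int_0^u\kappa\,du'$, it follows that

$$
\mathbb Ee^{z}\le1+u+D,\qquad \mathbb Ee^{-z}\le1+u,\qquad \mathbb Ev\le4+u+D. \tag{10}
$$

**Lemma 2 (The case $\kappa=1$).** For (8) with $\kappa\equiv1$, the error is nonincreasing and

$$
\mathbb E(1-q)=2\bar w\le\frac{2\,\mathbb Ez}{u}\le\frac{2\log(1+2u)}{u}.
$$

*Proof.* Monotonicity follows from $\mathcal Lq=2w^2(1-q)\ge0$. By Girsanov's theorem, the law of the path $-z$ has density $e^{-z_u}$ with respect to the law of $z$. Hence $\mathbb E(1-q)^2=\mathbb E[e^{-z}q^2]=\bar w$. Since $1-q=(1-q)^2+w$, the equality follows. Next, $\mathbb Ez=\int_0^u\bar w\,du'\ge u\bar w(u)$. Jensen's inequality and (10) give $\mathbb Ez\le\log(1+2u)$. ∎

**Theorem 2 (Optimal schedule).** There is a nondecreasing schedule satisfying $\lambda=\bar w^{-1/2}$, and its error obeys

$$
\mathcal E(s)\le\frac{8s}{e^{2s}-1}.
$$

Hence $s_{\rm sch}(\delta)\sim\frac12\log(1/\delta)$.

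*Proof.* Take the process of Lemma 2 and define $s=\frac12\int_0^u\bar w\,du'$ and $\lambda=\bar w^{-1/2}$. Then $du/ds=2\lambda^2$, so the process solves (2). Every $s$ is reached because $\bar w\ge1/\mathbb Ev\ge1/(4+2u)$.

We have $2s=\mathbb Ez\le\log(1+2u)$, so Lemma 2 gives $\mathcal E\le4s/u\le8s/(e^{2s}-1)$. Proposition 1 supplies the matching lower bound. ∎

## C Extended analysis: constant rates

Now $\lambda$ is constant, so $u=2\lambda^2s$. Put $L=\log\lambda^2$ and $t=s/L$. Asymptotic statements take $L\to\infty$ with $t\le T$, where $T$ is fixed. Define

$$
I(s)=\int_0^s\kappa\,ds'=\frac{D}{2\lambda^2},\qquad J(s)=\sqrt{4\lambda^{-2}+2s+2I(s)}.
$$

### C.1 Smoothing and drift bounds

Itô's formula gives $d\xi=(\kappa+2q-1)\,du+\sqrt{2v}\,dW$. Since $dv/d\xi=2q-1$, the density $\phi$ of $\xi$ satisfies

$$
\partial_u\phi=(v\phi_\xi)_\xi-\kappa\phi_\xi=w(\phi_{zz}-\kappa\phi_z),\qquad \bar w=\int\phi\,dz. \tag{11}
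$$

All $L^p$ norms below use $d\xi$.

**Lemma 3 (Preliminary bounds).**

(i) For any continuous $\kappa$, including $\kappa\equiv0$, the solution operator $S_{u',u}$ of (11) contracts $L^1$ and $L^\infty$. Its $L^1\to L^2$ and $L^2\to L^\infty$ norms are at most $C(u-u')^{-1/2}$, with $C$ absolute. In particular, $\phi\le C/u$, and $\bar w\le C(\log u)/u$ for $u\ge2$.

(ii) For every constant $\lambda$ and $s'\le s$,

$$
\kappa(s)\le J(s)\le J(s')+s-s'+\sqrt{2s}.
$$

In particular, $\kappa\le2/\lambda+s+\sqrt{2s}$ and $\mathcal E\ge\bar w\ge\big(2+\lambda(s+\sqrt{2s})\big)^{-2}$.

*Proof.* (i) The contractions are the maximum principle for (11) and its adjoint. Apply Nash's inequality to the radial functions $x\mapsto f(\pm|x|^2)$ and use $|\xi|\le2v$. This gives $\|f\|_2^4\le C\|f\|_1^2\int vf_\xi^2\,d\xi$.

For a solution $f$, the drift term integrates to zero, so

$$
\frac d{du}\|f\|_2^2=-2\int vf_\xi^2\,d\xi\le-c\,\frac{\|f\|_2^4}{\|f\|_1^2}.
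$$

Integrating gives the $L^1\to L^2$ bound. The adjoint equation has the same form, which gives the $L^2\to L^\infty$ bound. The integrations by parts are justified on bounded intervals with absorbing ends, which we then increase to $\mathbb R$.

For the bound on $\bar w$, use $\phi\le C/u$ on $|z|\le\log u$ and $w\le1/u$ elsewhere.

(ii) Jensen's inequality and (10) give $\lambda^2\kappa^2=1/\bar w\le\mathbb Ev\le\lambda^2J^2$. Therefore $J'=(1+\kappa)/J\le1+1/\sqrt{2s}$. Integrate, and use $J(0)=2/\lambda$. ∎

### C.2 The distribution after collapse

**Lemma 4 (Driftless profile).** Let $\phi^0_u$ be the density when $\kappa\equiv0$, and let $g_u(\xi)=e^{-|\xi|/u}/(2u)$. For large $u$, $\|\phi^0_u-g_u\|_\infty\le u^{-5/4}$.

*Proof.* The process $V=v-4$ satisfies $dV=(1-2w)\,du+\sqrt{2V}\,d\widetilde W$ for a Brownian motion $\widetilde W$. Couple it with $dQ=du+\sqrt{2Q}\,d\widetilde W$, where $Q_0=0$. Then $2Q$ is a two-dimensional squared Bessel process, so $Q_u$ is exponential with mean $u$.

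Comparison gives $V\le Q$, and Lemma 3(i) gives $\mathbb E(Q_u-V_u)=2\int_0^u\bar w\le C\log^2u$. Also $\big||\xi|-V\big|\le2|z|+2$ and $\mathbb E|z|\le\log(4+u)$. Both densities are even, so their Wasserstein-1 distance is at most $C\log^2u$.

The operator $\mathcal A=\partial_\xi v\partial_\xi$ is self-adjoint, and

$$
\partial_u\phi^0_u=e^{u\mathcal A/3}\,(\mathcal Ae^{u\mathcal A/3})\,\phi^0_{u/3}.
$$

The middle factor has $L^2$ operator norm at most $C/u$ by the spectral theorem. Lemma 3(i) then gives $\|\partial_u\phi^0_u\|_\infty\le C/u^2$. By evenness, $v\phi^0_\xi=\int_0^\xi\partial_u\phi^0$. Hence $\phi^0_u$ is $C/u^2$-Lipschitz, as is $g_u$.

Suppose the densities differ by $d$ at $\xi_0$. Their difference keeps its sign and has size at least $d/2$ within distance $r=cdu^2$. Testing against $(r-|\xi-\xi_0|)_+$ gives $cd^3u^4\le C\log^2u$, which proves the claim. ∎

The next lemma shows that drift reduces the mass of the wrong half of this profile while preserving its shape. Set $s_0=L^{-1/2}$, $u_0=2\lambda^2s_0$, and

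$$
y=\frac12\exp\Big(-\int_{u_0}^u\frac{\kappa}{u'}\,du'\Big).
$$

**Lemma 5 (Profile with drift).** Uniformly for $2s_0\le s\le TL$ and $z\le L-L^{0.9}$,

$$
u\,\phi=y\exp(-e^{-z}/u)+O(L^{-1/4}).
$$

*Proof.* Proposition 1 and Pinsker's inequality give $\|\phi_{u_0}-\phi^0_{u_0}\|_1\le L^{-1/4}$. Put $f=S_{u_0,u}\,g_{u_0}$. Lemmas 3(i) and 4 give $u|\phi-f|=O(L^{-1/4})$ for $u\ge2u_0$.

It remains to compare $f$ with $\psi=(y/u)\exp(-e^{-z}/u)$. Lemma 3 gives $cL^{-3/4}\le\kappa\le CL$ on $s_0\le s\le TL$. For $\mathcal P=\partial_u-w(\partial_z^2-\kappa\partial_z)$, direct calculation gives

$$
\mathcal P\psi=\big(1-(1-q)^2\big)\Big(\frac{e^{-z}}{u^2}-\frac{1+\kappa}{u}\Big)\psi,\qquad |\mathcal P\psi|\le\frac{q(2+\kappa)}{u^2}\le CqL^2e^{-2L}.
$$

Let $\beta=L^{-4/5}$, so $\kappa\ge2\beta$ for large $L$. On $z\le L$, define the barrier

$$
U=L^4e^{-L+\beta(z-L)}+ue^{-5L/2}.
$$

We check the three conditions of the maximum principle.

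- **Interior.** We have $\mathcal PU\ge q(1-q)L^{12/5}e^{-L+\beta(z-L)}+e^{-5L/2}$. For $|z|\le L$, the first term dominates $|\mathcal P\psi|$ because $(1-q)e^{\beta(z-L)}\ge e^{-L}/2$. For $z<-L$, the second dominates because $q\le e^{-L}$.
- **Boundary.** At $z=L$, both $f$ and $\psi$ lie in $[0,1/u_0]$, and $1/u_0\le U$.
- **Initial time.** At $u_0$, $|f-\psi|\le\big||\xi|-e^{-z}\big|/u_0^2$. This is $O(Le^{z-2L})$ on $[0,L]$ and $O(L^2e^{-2L})$ on $[-2L,0]$. For $z<-2L$, both functions are at most $\exp(-e^L)$. In each range, $|f-\psi|\le U$.

All three functions are bounded on this domain, so $|f-\psi|\le U$. For $z\le L-L^{0.9}$,

$$
uU\le CL^5e^{-L^{0.1}}+CL^2e^{-L/2}=o(L^{-1/4}).\qquad∎
$$

### C.3 From the profile to the recovery curve

**Theorem 3 (Collapse and recovery).** The convergence (4) holds uniformly for $0\le t\le T$. At $s=\sqrt L$,

$$
\Pr(q\le\lambda^{-2})\to\tfrac12,\qquad \Pr(q\ge1-\lambda^{-2})\to\tfrac12 .
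$$

For fixed $\varepsilon>0$ and large $L$, we have $\kappa\le C$ on $t\le\frac12-\varepsilon$ and $\kappa\ge L^{0.02}$ on $\frac12+\varepsilon\le t\le T$.

*Proof.* For $s\le2s_0$, Proposition 1 gives $\mathcal E=\frac12+o(1)$, and Lemma 3(ii) gives $\kappa=o(1)$. In particular, $y=\frac12-o(1)$ at $s=2s_0$. Assume now that $s\ge2s_0$.

First we identify the error with $y$. For fixed $N$, we have $e^{-z}=|\xi|+O(L)$ on $-Nu\le\xi\le0$. Lemma 5 therefore gives

$$
\Pr(-Nu\le\xi\le0)=y(1-e^{-N})+o(1). \tag{12}
$$

By (10), $\Pr(\xi<-Nu)\le C/N$. Also $|\mathcal E-\Pr(z\le0)|\le2\bar w=o(1)$. Hence $\mathcal E=y+o(1)$ uniformly.

Next compute $\bar w=\int\phi\,dz$. Use Lemma 5 on $|z|\le L-L^{0.9}$, the bound $\phi\le C/u$ on $\big||z|-L\big|\le L^{0.9}$, and $w\le e^{-|z|}$ elsewhere. This gives $u\bar w=2Ly+O(L^{0.9})$, or equivalently

$$
\kappa^{-2}=\frac{y+O(L^{-0.1})}{t}. \tag{13}
$$

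By definition, $dy/dt=-\kappa y/t$. While $y\ge L^{-0.05}$, Eq. (13) gives

$$
\frac{d}{dt}\sqrt y=-\frac{1+o(1)}{2\sqrt t}.
$$

Since $y$ is positive and decreasing, $\sqrt y=(2^{-1/2}-\sqrt t)_++o(1)$ uniformly. Moreover, $y\le L^{-0.05}$ for $t\ge\frac12+\varepsilon$. This proves (4), and (13) gives the bounds on $\kappa$.

Finally, at $s=\sqrt L$ we have $\Pr(z\le0)\to\frac12$ and $\Pr(|z|\le L)\le C\lambda^2/u\to0$. ∎

### C.4 The last wrong occurrences

**Lemma 6 (Escape bound).** Fix $\frac12<t_1<t_2<t_3\le T$. Uniformly for $t_3\le t\le T$,

$$
\mathcal E(tL)\le CL^2\exp\Big(-\int_{t_1L}^{t_2L}\frac{\kappa\,ds}{s+1/2}\Big)+Ce^{-L}.
$$

*Proof.* Let $b=u+\lambda^2\ge4$ and $M=e^{-\xi/b}$. Since $v+\xi\le4+2\xi_+$,

$$
(\partial_u+\mathcal L)M=M\Big(\frac{v+\xi}{b^2}+\frac{1-2q-\kappa}{b}\Big)\le\frac{(2-\kappa)M+\mathbf 1[z>0]}{b}.
$$

Thus $(M+1)/b^2$ is a nonnegative supermartingale, and $\mathbb E[M/b^2]\le2\lambda^{-4}$.

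Let $u_1,u_2$ correspond to $t_1,t_2$. From $u_1$ until the first time $z\ge0$, the process $Mb^{-2}\exp(\int_{u_1}^u\kappa/b)$ is also a supermartingale. Since $M\ge1$ when $z<0$,

$$
\Pr(z<0\text{ throughout }[u_1,u_2])\le CL^2\exp\Big(-\int_{u_1}^{u_2}\frac\kappa b\,du\Big).
$$

Here $du/b=ds/(s+1/2)$, which gives the first term.

On the complementary event, $z\ge0$ at a stopping time in $[u_1,u_2]$. Afterwards $\kappa\ge1$ by Theorem 3, and at least $cLe^L$ noise time remains. Comparison with Lemma 2 bounds the conditional error by $Ce^{-L}$. ∎

Put $k(t)=(t-\frac12)_+$, so that $\Lambda(t)=\int_0^tk(r)\,dr/r$.

**Lemma 7 (Late drift).** Uniformly for $t\le T$,

$$
\kappa\le Lk(t)+o(L),\qquad \sqrt{2I}=Lk(t)+o(L).
$$

*Proof.* Fix $\varepsilon>0$. At $t=\frac12-\varepsilon$, Theorem 3 gives $J=O(\sqrt L)$. Lemma 3(ii) then gives $J\le L(k(t)+\varepsilon)+O(\sqrt L)$. Since $\kappa\le J$ and $\sqrt{2I}\le J$, both upper bounds follow.

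For the lower bound, work on $\frac12+\varepsilon\le t\le T$. Theorem 3 and Lemma 6 give $\rho:=D/u\ge cL^{0.02}$ and $\mathcal E\le\exp(-cL^{0.02})$ there. We claim that, uniformly,

$$
\mathbb Ez=\log D+o(1). \tag{14}
$$

The upper bound in (14) follows from Jensen's inequality and (10).

For the reverse bound, write $\xi$ as $D+O(u)$ plus a martingale with second moment $2\int_0^u\mathbb Ev\le CuD$. By Chebyshev's inequality, the event $\Omega=\{\xi\le(1-\rho^{-1/4})D\}$ has probability at most $C\rho^{-1/2}$. Outside $\Omega$, $z\ge\log D-o(1)$.

We also have $\mathbb E(\log u-z)_+^2\le C$. Indeed, $\phi\le C/u$ gives $\Pr(0\le z\le\log u-r)\le Ce^{-r}$. The region $z<0$ contributes at most $CL^2\sqrt{\mathcal E}$, by Cauchy–Schwarz and $\mathbb Ee^{-z}\le1+u$. Therefore

$$
\mathbb E[(\log D-z)\mathbf 1_\Omega]\le C\rho^{-1/2}\log\rho+C\rho^{-1/4}=o(1),
$$

which proves (14).

By (9) and (14), every subinterval $[s',s'']$ of this range satisfies

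$$
\int_{s'}^{s''}\frac{ds}{\kappa}=\frac12\log\frac{I(s'')}{I(s')}+o(1).
$$

Fix $\alpha>0$. Cut $[(\frac12+\varepsilon)L,s]$ at the points where $I=I(s)(1+\alpha)^{-j}$. For large $L$, the $j$-th piece from the right has $\int\kappa\le\alpha I(s)(1+\alpha)^{-j}$ and $\int\kappa^{-1}\le\alpha/2$. Cauchy–Schwarz bounds its length by $\alpha\sqrt{I(s)/2}\,(1+\alpha)^{-j/2}$. Summing over $j\ge1$ gives

$$
s-(\tfrac12+\varepsilon)L\le(1+\sqrt{1+\alpha})\sqrt{I(s)/2}.
$$

Let $\alpha$ and $\varepsilon$ decrease to zero. ∎

**Theorem 4 (Error exponent).** For every fixed $t>0$, both $\mathcal E(tL)$ and $\inf_{s\le tL}\mathcal E(s)$ equal $\exp(-L\min\{1,\Lambda(t)\}+o(L))$.

*Proof.* The upper bound is trivial for $t\le\frac12$. For $t>\frac12$, Lemma 7 and integration by parts give

$$
\int_{t_1L}^{t_2L}\frac{dI}{s+1/2}=L\big(\Lambda(t_2)-\Lambda(t_1)\big)+o(L).
$$

Apply Lemma 6, and let $t_1\downarrow\frac12$ and $t_2\uparrow t$.

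For the lower bound, Lemma 3(ii) gives $\mathcal E\ge e^{-L-o(L)}$ throughout $[0,tL]$. We also have $\mathcal E\ge\frac12\Pr(z<0)$, and $\mathcal E\to\frac12$ on $s\le1$. It therefore suffices to show

$$
\Pr(z<0\text{ for all }1\le s\le tL)\ge e^{-L\Lambda(t)-o(L)}. \tag{15}
$$

Set $Y=-2\sinh(z/2)/\lambda$. In the clock $s$, Itô's formula gives, for a Brownian motion $B$,

$$
dY=dB+\Big(\frac{Y}{2(4\lambda^{-2}+Y^2)}-\frac{\kappa}{\sqrt{4\lambda^{-2}+Y^2}}\Big)ds.
$$

The drift is at least $-\kappa/Y$ when $Y>0$. Fix $\varepsilon,N>0$ and define

$$
\gamma(r)=r\Big(\varepsilon+\int_r^t\frac{2k(x)}{x^2}\,dx\Big)^{1/2},\qquad p(s)=L\gamma(s/L).
$$

Then $\gamma'=\gamma/r-k/\gamma$ and $p(s)\ge\sqrt\varepsilon\,s$. Writing $r=s/L$, define $h$ by $h(1)=0$ and

$$
h'(s)=\gamma'(r)+\max\{\kappa(s)/p(s),\ k(r)/\gamma(r)\}.
$$

Lemma 3(ii) shows that $h'$ is bounded on $[1,tL]$. Lemma 7 shows that $h'(rL)\to\gamma(r)/r$ for each $r>0$. Hence

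$$
\frac12\int_1^{tL}h'^2\,ds=\frac L2\int_0^t\frac{\gamma(r)^2}{r^2}\,dr+o(L)=L\Big(\Lambda(t)+\frac{\varepsilon t}2\Big)+o(L).
$$

Consider the two independent events

$$
Y_1\ge p(1)+2N,\qquad \sup_{1\le s\le tL}|B_s-B_1-h(s)|\le N.
$$

The value $p(1)$ does not depend on $L$ for large $L$. Thus (12), applied at $s=1$, bounds the probability of the first event below by a positive constant. The Cameron–Martin formula, symmetry, and the Brownian small-ball bound show that the second has probability at least

$$
\exp\Big(-\frac12\int_1^{tL} h'^2\,ds-C_0\Big(1+\frac{tL}{N^2}\Big)\Big),
$$

with $C_0$ absolute.

On both events, as long as $Y\ge p$ we have

$$
Y_s\ge Y_1+h(s)-N-\int_1^s\frac{\kappa}{p}\,ds'\ge p(s)+N.
$$

So $Y$ never reaches $p$, and $z$ stays negative. Let $L\to\infty$, then $N\to\infty$ and $\varepsilon\to0$, to obtain (15). ∎

### C.5 Optimizing the constant rate

**Theorem 5 (Best constant rate).** As $\delta\to0$,

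$$
s_{\rm const}(\delta)\sim\frac{x_\star}{2}\log\frac1\delta.
$$

Every family of constant rates attaining this cost satisfies $\lambda=\delta^{-1/2+o(1)}$ and therefore undergoes the collapse of Theorem 3.

*Proof.* Put $\ell=\log(1/\delta)$ and $t_\star=x_\star/2$, so that $\Lambda(t_\star)=1$. For the upper bound, take $L=(1+\varepsilon)\ell$ and $s=t_\star L$. Theorem 4 gives $\mathcal E(s)\le\delta$ for small $\delta$.

Conversely, suppose $\mathcal E(s)\le\delta$ with $s=O(\ell)$. Lemma 3(ii) forces $L\ge(1-o(1))\ell$. Pass to a subsequence on which $s/L\to t<\infty$. Theorem 3 gives $t\ge\frac12$. Theorem 4, applied at times slightly above $t$, gives

$$
\ell\le L\big(\min\{1,\Lambda(t)\}+o(1)\big).
$$

Consequently,

$$
\liminf\frac s\ell\ge\frac{t}{\min\{1,\Lambda(t)\}}.
$$

The ratio $\Lambda(t)/t$ is strictly increasing for $t>\frac12$. The right side is therefore at least $t_\star$, with equality only at $t=t_\star$. If $s/\ell\to t_\star$, then $s/L\to t_\star$ along every such subsequence, so $L\sim\ell$. ∎
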